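# Optimal Simultaneous and Sequential Algorithms for the Split Equality Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for the split equality problem (SEP), or for its approximate version (ASEP), may update its blocks of variables simultaneously, one after another, or in some other order. We ask how much the order matters.

We minimize $\|A_1x_1+\dots+A_mx_m-b\|^2$ over a product of closed convex sets, given bounds on the $\|A_i\|$ and on the distance from a feasible starting point to a solution. For every finite schedule of products with the $A_i^T$ that is fixed in advance, we find the exact worst-case error, over all dimensions, of the best deterministic algorithm. It is the value of a convex program about monotone staircases, and an explicit algorithm, the staircase CQ algorithm (SCQA), attains it.

When the blocks have a common norm bound and the number of sweeps tends to infinity, the cyclic schedule divides the error of the simultaneous schedule by $3m^2/(m^2+2)$. No fixed schedule with the same number of products does better. For two blocks with arbitrary norm bounds we also find the sharp asymptotic error when one matrix may be used an integer number of times as often as the other.

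**Key Words:** split equality; CQ algorithm; block-iterative algorithms; information-based complexity.

## 1 Introduction

Byrne and Moudafi [3] treat the problem of minimizing $\|Ax-By\|$ over $x\in C$ and $y\in Q$. Their algorithm, the SSEA, updates $x$ and $y$ at the same time, and they contrast it with Moudafi's ACQA [12], which updates them in turn. Both descend from the CQ algorithm [2].

That contrast raises a question about the two orders themselves. If each is used as well as possible, how much better is one than the other? Is some third order better than both?

We answer this for any number $m$ of blocks and any order fixed in advance. Theorems 3.1 and 4.1 give the exact worst-case error of each order. Suppose, for instance, that $\|A_i\|\le1$, that a solution lies within distance $R$ of the starting point, and that each block is used $k$ times. As $k\to\infty$, the best possible bound on the excess of the squared residual over its minimum is asymptotic to

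$$m\cdot\frac{\pi^2R^2}{16k^2}\quad\text{(simultaneous)},\qquad\qquad \frac{m^2+2}{3m}\cdot\frac{\pi^2R^2}{16k^2}\quad\text{(cyclic)}.$$

No fixed order improves on the second constant. So sequential updating gains a factor of two for two blocks, and less than three for any number of blocks. For consistent problems both constants are divided by $\pi^2/4$. Earlier work is discussed in Section 9.

## 2 Preliminaries

Fix positive numbers $L_1,\dots,L_m$ and $R$. An *instance* consists of

- real $J$ by $N_i$ matrices $A_i$ with $\|A_i\|\le L_i$;
- nonempty closed convex sets $C_i\subseteq\mathbb R^{N_i}$;
- a vector $b\in\mathbb R^J$ and a starting point $x^0\in C=C_1\times\dots\times C_m$.

The dimensions are arbitrary. With $G=[A_1\ \cdots\ A_m]$, the $m$-block ASEP is to minimize

$$f(x)=\|Gx-b\|^2$$

over $C$. We always assume that there is a minimizer $x^*$ with $\|x^*-x^0\|\le R$. In the $m$-block SEP we also assume that $f(x^*)=0$. The problems of [3] have $m=2$, $A_1=A$, $A_2=-B$ and $b=0$.

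A *schedule* is a list $\mathcal I=(I_1,\dots,I_T)$ of nonempty subsets of $\{1,\dots,m\}$ in which every index occurs. When $i\in I_t$ we say that block $i$ is *called* in round $t$.

An algorithm *follows* $\mathcal I$ if it is deterministic and works as follows. It is given $b$, $x^0$, $R$ and the $L_i$. In round $t$ it names a vector $q_i\in\mathbb R^J$ for each $i\in I_t$, and then receives all the products $A_i^Tq_i$. Before, between and after the rounds it may ask for products with the $A_i$ and projections onto the $C_i$. The number of these requests may be any bound that does not depend on the instance. Finally it returns a point $\bar x\in C$, and its *error* is $f(\bar x)-f(x^*)$.

**Definition 2.1** A *staircase* for $\mathcal I$ consists of real *centers* $\eta_0=1,\eta_1,\dots,\eta_T$ and *levels*

$$1=\xi_i^{-1}\ge\xi_i^0\ge\xi_i^1\ge\dots\ge\xi_i^T=0,\qquad i=1,\dots,m,$$

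such that $\xi_i^t=\xi_i^{t-1}$ whenever $t\ge1$ and $i\notin I_t$. Its *widths* are

$$\gamma_i^t=\max\{|\xi_i^{t-1}-\eta_t|,\ |\xi_i^t-\eta_t|\}.$$

For $\sigma\in[0,1]$ and $\lambda>0$, the staircase is *$(\sigma,\lambda)$-admissible* if

$$\sigma\eta_t^2+\frac1\lambda\sum_{i=1}^mL_i^2(\gamma_i^t)^2\le1,\qquad t=0,\dots,T.\tag{2.1}$$

We denote by $\Lambda_\sigma(\mathcal I)$ the least $\lambda$ for which such a staircase exists.

Replacing levels and centers by their nearest points in $[0,1]$ increases no width and no $|\eta_t|$. We call this *clipping*. In particular, the centers may be taken in $[0,1]$.

Taking $\xi_i^0=1$ and $\eta_t=0$ for $t\ge1$ gives $\Lambda_\sigma\le\sum_iL_i^2$. Since $2\sum_t\gamma_i^t\ge1$, the admissible $\lambda$ are bounded away from zero. By compactness, the least $\lambda$ exists, and $\Lambda_\sigma\to\Lambda_1$ as $\sigma\uparrow1$. The constraints (2.1) are jointly convex in $(\lambda,\xi,\eta)$.

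We shall prove that the smallest worst-case error of an algorithm following $\mathcal I$ is exactly $\Lambda_1(\mathcal I)R^2$ for the ASEP, and exactly $\Lambda_0(\mathcal I)R^2$ for the SEP.

## 3 The Staircase CQ Algorithm

Let $\sigma=1$ for the ASEP and $\sigma=0$ for the SEP, and fix a $(\sigma,\lambda)$-admissible staircase.

We index $\mathbb R^{2m+2}$ by a leading position, a pair of positions for each block, and a last position. For $s\in\{t-1,t\}$, let $e^{t,s}$ be the unit vector whose leading entry is $\sigma\eta_t$, whose $i$th pair is

$$\frac{L_i}{\sqrt\lambda}\Big(\xi_i^s-\eta_t,\ \sqrt{(\gamma_i^t)^2-(\xi_i^s-\eta_t)^2}\Big),$$

and whose last entry is nonnegative. It exists by (2.1). Neither its last entry nor the length of any of its pairs depends on $s$.

Let $W(y,x)$ be the $J$ by $(2m+2)$ matrix whose leading column is $y$, whose $i$th pair of columns is $(\sqrt\lambda A_ix_i/L_i,\ 0)$, and whose last column is $0$. Put $d_i^t=\xi_i^{t-1}-\xi_i^t$.

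**Algorithm 3.1 (SCQA)** Start with $V=W(0,x^0)$ and $z=x^0$. For $t=1,\dots,T$ perform two steps.

(i) Let $c=e^{t,t-1}-e^{t-1,t-1}$. If $c\ne0$, replace $V$ by

$$V-\frac{2}{\|c\|^2}\big(Vc+(\eta_t-\eta_{t-1})b\big)c^T.\tag{3.1}$$

(ii) For each $i$ with $d_i^t>0$, let $c_i$ agree with $e^{t,t-1}-e^{t,t}$ in the $i$th pair and vanish elsewhere. Compute

$$u_i=\frac{Vc_i}{d_i^t},\qquad p_i^t=P_{C_i}\big(z_i-L_i^{-2}A_i^T(A_iz_i-u_i)\big).\tag{3.2}$$

With $\theta_i=2L_i^2(d_i^t)^2/(\lambda\|c_i\|^2)$, replace $V$ and $z_i$ by

$$V+\frac{2d_i^t}{\|c_i\|^2}(A_ip_i^t-u_i)c_i^T\qquad\text{and}\qquad z_i+\theta_i(p_i^t-z_i).\tag{3.3}$$

Return $\bar x_i=d_i^0x_i^0+\sum_{t\ge1}d_i^tp_i^t$, omitting the terms with $d_i^t=0$.

In step (ii), different blocks use disjoint columns of $V$, so they can be treated simultaneously. Hence the SCQA follows $\mathcal I$. If $A_iz_i$ is stored, each call needs one product with $A_i^T$, one projection, and one product with $A_i$.

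**Theorem 3.1** *The SCQA returns $\bar x\in C$ with*

$$f(\bar x)\le f(x^*)+\lambda\|x^0-x^*\|^2.$$

**Proof:** The weights $d_i^0,\dots,d_i^T$ are nonnegative and sum to one, so $\bar x\in C$.

Let $V^*=W(Gx^*-b,x^*)$. For both problems we have $\sigma(Gx^*-b)=Gx^*-b$, so that

$$V^*e^{t,s}=\sum_i\xi_i^sA_ix_i^*-\eta_tb.\tag{3.4}$$

The form $\langle w,w'\rangle_i=\langle w,w'\rangle-L_i^{-2}\langle A_iw,A_iw'\rangle$ is positive semidefinite. Define

$$E=\|V-V^*\|_F^2+\lambda\sum_i\|z_i-x_i^*\|_i^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. We follow $E$ and the vector $(V-V^*)e$, as $e$ runs through $e^{0,0},e^{1,0},e^{1,1},\dots,e^{T,T}$. At the start,

$$E=f(x^*)+\lambda\|x^0-x^*\|^2,\qquad (V-V^*)e^{0,0}=-(Gx^*-b)-\sum_id_i^0A_i(x_i^0-x_i^*).$$

In step (i), Equation (3.4) gives $V^*c=-(\eta_t-\eta_{t-1})b$. Therefore (3.1) multiplies $V-V^*$ on the right by the reflection $I-2cc^T/\|c\|^2$. This reflection interchanges the unit vectors $e^{t-1,t-1}$ and $e^{t,t-1}$. So neither $E$ nor $(V-V^*)e$ changes.

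Now consider one block in step (ii), and write $d=d_i^t$ and $p=p_i^t$. Since $\|c_i\|\ge L_id/\sqrt\lambda$, we have $0<\theta_i\le2$. Also $V^*c_i=dA_ix_i^*$.

The update changes $V-V^*$ only in the direction $c_i$, and takes $(V-V^*)c_i$ from $d(u_i-A_ix_i^*)$ to $d(2A_ip-u_i-A_ix_i^*)$. The first term of $E$ therefore changes by

$$\frac{4d^2}{\|c_i\|^2}\langle A_ip-u_i,A_i(p-x_i^*)\rangle=2\lambda\theta_iL_i^{-2}\langle A_ip-u_i,A_i(p-x_i^*)\rangle.$$

The second term changes by

$$2\lambda\theta_i\langle p-z_i,p-x_i^*\rangle_i-\lambda\theta_i(2-\theta_i)\|p-z_i\|_i^2.$$

The total change is at most

$$2\lambda\theta_i\big\langle p-z_i+L_i^{-2}A_i^T(A_iz_i-u_i),\ p-x_i^*\big\rangle,$$

and this is nonpositive because $p$ is the projection in (3.2). So $E$ never increases.

The $i$th pairs of $e^{t,t-1}$ and $e^{t,t}$ have equal length, so $\langle c_i,e^{t,t}\rangle=-\|c_i\|^2/2$. Moreover $e^{t,t}=e^{t,t-1}-\sum_ic_i$. If $V'$ is the matrix after step (ii), it follows that

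$$V'e^{t,t}=Ve^{t,t-1}-\sum_id_i^tA_ip_i^t.$$

By (3.4), step (ii) therefore adds $-\sum_id_i^tA_i(p_i^t-x_i^*)$ to $(V-V^*)e$. Summing over the rounds, we find that at the end

$$(V-V^*)e^{T,T}=-(G\bar x-b).$$

Since $e^{T,T}$ is a unit vector, $f(\bar x)$ is at most the final value of $E$. ∎

## 4 The Lower Bound

**Theorem 4.1** *Every algorithm for the SEP that follows $\mathcal I$ has error at least $\Lambda_0(\mathcal I)R^2$ on some instance. For each $\epsilon>0$, every algorithm for the ASEP that follows $\mathcal I$ has error at least $(\Lambda_1(\mathcal I)-\epsilon)R^2$ on some instance.*

**Proof:** By scaling we may take $R=1$. Fix $\sigma\in[0,1)$ and put $\lambda=\Lambda_\sigma(\mathcal I)$. We construct an instance on which the error is at least $\lambda$, and which is consistent if $\sigma=0$. This is enough, since $\Lambda_\sigma\to\Lambda_1$.

*Step 1: multipliers.* Let $(\hat\xi,\hat\eta)$ be an optimal staircase, with widths $\hat\gamma$. Because $\sigma<1$, the constraints (2.1) can all be satisfied strictly. So there are Kuhn–Tucker multipliers $\mu_t\ge0$ [17, Theorem 28.2]. That is, $(\lambda,\hat\xi,\hat\eta)$ minimizes

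$$\lambda'+\sum_t\mu_t\Big(\sigma\eta_t^2+\frac1{\lambda'}\sum_iL_i^2(\gamma_i^t)^2-1\Big)$$

over all $\lambda'>0$ and all staircases, and $\mu_t=0$ unless (2.1) is an equality. From now on, sums over $t$ include only those $t$ with $\mu_t>0$.

Put $a_i^t=\mu_tL_i^2\hat\gamma_i^t/\lambda$ and $S=\sum_t\mu_t$. Differentiating in $\lambda'$, and then using equality in (2.1), we get

$$\sum_{t,i}\frac{(a_i^t)^2}{\mu_tL_i^2}=1,\qquad S=\lambda+\sigma\sum_t\mu_t\hat\eta_t^2.\tag{4.1}$$

The widths are nonnegative convex functions of the staircase. Moving from the optimal staircase toward any other, and differentiating, we obtain

$$\sum_t\Big(\sigma\mu_t\hat\eta_t\eta_t+\sum_ia_i^t\gamma_i^t\Big)\ge S$$

for all staircases.

Now $a_i^t\gamma_i^t$ is the maximum of $\alpha(\xi_i^{t-1}-\eta_t)+\beta(\xi_i^t-\eta_t)$ over $|\alpha|+|\beta|\le a_i^t$. We apply the minimax theorem for a continuous concave-convex function on two closed convex sets, one of which is compact [17, Corollary 37.3.2]. It gives numbers with $|\alpha_i^t|+|\beta_i^t|\le a_i^t$ such that

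$$\sum_t\Big(\sigma\mu_t\hat\eta_t\eta_t+\sum_i\big[\alpha_i^t(\xi_i^{t-1}-\eta_t)+\beta_i^t(\xi_i^t-\eta_t)\big]\Big)\ge S\tag{4.2}$$

for all staircases. We may take $\alpha_i^0=0$, since $\xi_i^{-1}=\eta_0$. The centers $\eta_1,\dots,\eta_T$ are unrestricted, so their coefficients vanish:

$$\sum_i(\alpha_i^t+\beta_i^t)=\sigma\mu_t\hat\eta_t,\qquad t\ge1.\tag{4.3}$$

*Step 2: the instance.* Let $n_i(t)$ be the number of calls of block $i$ in rounds $1,\dots,t$, and let $k_i=n_i(T)$. For an array $y=(y_{ij})$, $0\le j\le k_i$, write $y_i^t=y_{i,n_i(t)}$ and $y_i^{-1}=1$. Let $Y$ be the set of arrays with

$$1\ge y_{i0}\ge\dots\ge y_{ik_i}\ge0$$

for all $i$. The levels of staircases correspond to the members of $Y$ with $y_{ik_i}=0$ for all $i$. Define

$$\ell_t(y)=\sigma\mu_t\hat\eta_t+\sum_i\big[\alpha_i^t(y_i^{t-1}-1)+\beta_i^t(y_i^t-1)\big].$$

By (4.3), $\ell_t$ has no constant term when $t\ge1$. Taking all centers equal to one in (4.2) gives

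$$\sum_t\ell_t(y)\ge S\quad\text{if }y\in Y\text{ and }y_{ik_i}=0\text{ for all }i.\tag{4.4}$$

Define $\nu_{ij}\ge0$ by the identity

$$L_i^2\sum_j\nu_{ij}^2y_{ij}^2=\sum_t\frac{a_i^t}{\mu_t}\Big(|\alpha_i^t|(y_i^{t-1})^2+|\beta_i^t|(y_i^t)^2\Big).$$

By (4.1) we have $\sum_{i,j}\nu_{ij}^2\le1$.

Let $v_0,\dots,v_T\in\mathbb R^J$ and $w_{i0},\dots,w_{ik_i}\in\mathbb R^{N_i}$ be orthonormal families, to be chosen in Step 3. Put $x_i(y)=\sum_j\nu_{ij}y_{ij}w_{ij}$, and define

$$A_ix_i(y)=\sum_t\mu_t^{-1/2}\big(\alpha_i^ty_i^{t-1}+\beta_i^ty_i^t\big)v_t,$$

with $A_i=0$ on the orthogonal complement of the vectors $x_i(y)$. The Cauchy–Schwarz inequality, applied to each term, shows that $A_i$ is well defined and that $\|A_i\|\le L_i$.

Let $C_i=\{x_i(y):y\in Y\}$ and $x^0=0$. Let $b=-\mu_0^{-1/2}\ell_0(0)v_0$, or $b=0$ if $\mu_0=0$. Then

$$f(x(y))=\sum_t\ell_t(y)^2/\mu_t.$$

The set $C$ is compact and lies in the unit ball, so a minimizer exists within distance one of $x^0$. Taking every $y_{ij}=1$ gives

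$$f(x^*)\le\sigma^2\sum_t\mu_t\hat\eta_t^2\le S-\lambda.$$

In particular, the instance is consistent if $\sigma=0$.

Suppose that $\bar x\in C$ and that $\bar x_i\perp w_{ik_i}$ for all $i$. Then $\bar x=x(y)$ for some $y$ as in (4.4), and Cauchy–Schwarz gives

$$f(\bar x)\ge\Big(\sum_t\ell_t(y)\Big)^2\Big/S\ge S.$$

So the error of such a point is at least $\lambda$.

*Step 3: choosing the orthonormal vectors.* Take the dimensions large compared with the number of requests the algorithm can make. Choose $v_0$ arbitrarily, and run the algorithm. Each new unit vector below is also taken orthogonal to the earlier members of its family.

- Once the vectors $q_i$ of round $t$ have been named, choose $v_t$ orthogonal to all the vectors named in rounds $1,\dots,t$.
- Then, for $i\in I_t$, choose $w_{i,n_i(t)-1}$ orthogonal to all the vectors submitted so far to $A_i$ or $P_{C_i}$.
- At the end, choose $w_{ik_i}$ orthogonal to all the vectors submitted to $A_i$ or $P_{C_i}$, and to $\bar x_i$.

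We check that every answer depends only on vectors already chosen. Let $t_{ij}$ be the round of the $j$th call of block $i$, with $t_{i0}=0$ and $t_{i,k_i+1}=T$. By construction,

$$A_iw_{ij}\in\operatorname{span}\{v_t:\ t_{ij}\le t\le t_{i,j+1}\}.\tag{4.5}$$

The vector $q_i$ named at the $j$th call is orthogonal to every $v_t$ with $t\ge t_{ij}$. By (4.5), $A_i^Tq_i$ is a known combination of $w_{i0},\dots,w_{i,j-1}$.

A vector submitted to $A_i$ or $P_{C_i}$ is orthogonal to the $w_{ij}$ not yet chosen. By (4.5), its image under $A_i$ involves only those $v_t$ already chosen. Setting the coordinates along the unchosen $w_{ij}$ to zero maps $C_i$ into itself, and does not increase the distance to the submitted vector. So its projection lies in the span of the chosen $w_{ij}$ and is determined by them.

The answers given are therefore those of the completed instance. On this instance $\bar x_i\perp w_{ik_i}$ for all $i$, and Step 2 applies. ∎

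Restricting to $b=0$, as in [3], does not change the worst-case values. To see this, replace $A_1$, $C_1$ and $x_1^0$ by $[A_1\ \ {-b/\tau}]$, $C_1\times\{\tau\}$ and $(x_1^0,\tau)$. Multiply all the matrices by $L_1/(L_1+\|b\|/\tau)$, and let $\tau\to\infty$. An algorithm for the new instance can be simulated on the old one with the same schedule.

## 5 The Simultaneous Schedule

We write $\mathcal P^k$ for a schedule $\mathcal P$ repeated $k$ times, and put $L^2=\sum_iL_i^2$. The SSEA follows $\mathcal S^k$, where $\mathcal S$ is the single round $\{1,\dots,m\}$. This schedule is our baseline.

**Proposition 5.1** *We have*

$$\Lambda_0(\mathcal S^k)=\frac{L^2}{(2k+1)^2},\qquad \Lambda_1(\mathcal S^k)=L^2\tan^2\frac{\pi}{4k+2}.$$

**Proof:** For $\sigma=0$, take $\eta_t=1-2t/(2k+1)$ and $\xi_i^t=1-(2t+1)/(2k+1)$. For $\sigma=1$, take

$$\eta_t=\cos2t\delta,\qquad\xi_i^t=\frac{\cos(2t+1)\delta}{\cos\delta},\tag{5.1}$$

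with $\delta=\pi/(4k+2)$. The widths are $1/(2k+1)$ and $\tan\delta\,\sin2t\delta$, respectively. This gives the upper bounds.

Conversely, take a $(\sigma,\lambda)$-admissible staircase with centers in $[0,1]$, and let $\bar\xi^t=L^{-2}\sum_iL_i^2\xi_i^t$. By convexity, both $\bar\xi^{t-1}$ and $\bar\xi^t$ lie within $L^{-1}\sqrt{\lambda(1-\sigma\eta_t^2)}$ of $\eta_t$. For $\sigma=0$ this gives $1\le(2k+1)\sqrt\lambda/L$.

For $\sigma=1$, write $\lambda=L^2\tan^2\delta$ and suppose that $(2k+1)\delta<\pi/2$. If $\eta_t=\cos\vartheta$ with $0\le\vartheta\le\pi/2$, then

$$\bar\xi^{t-1}\le\frac{\cos(\vartheta-\delta)}{\cos\delta},\qquad\bar\xi^t\ge\frac{\cos(\vartheta+\delta)}{\cos\delta}.$$

So $\bar\xi^{t-1}\ge\cos(2t-1)\delta/\cos\delta$ implies $\vartheta\le2t\delta$, and hence $\bar\xi^t\ge\cos(2t+1)\delta/\cos\delta$. Since $\bar\xi^0=1$, induction gives $\bar\xi^k>0$, a contradiction. ∎

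## 6 From the SEP to the ASEP

The next lemma lets us work with $\sigma=0$ from here on.

**Lemma 6.1** *Let $c>0$.*

*(a) If the schedules $\mathcal I_k$ satisfy $\liminf k^2\Lambda_0(\mathcal I_k)\ge c$, then $\liminf k^2\Lambda_1(\mathcal I_k)\ge\pi^2c/4$.*

*(b) If $\limsup k^2\Lambda_0(\mathcal P^k)\le c$, then $\limsup k^2\Lambda_1(\mathcal P^k)\le\pi^2c/4$.*

**Proof:** (a) Passing to a subsequence, we may assume that $\lambda=\Lambda_1(\mathcal I_k)\to0$. The widths of optimal staircases then tend to zero uniformly.

Fix $\theta\in(0,\pi/2)$, and apply the map $\phi(s)=\theta^{-1}\arcsin(s\sin\theta)$ to all levels and centers. It is an increasing bijection of $[0,1]$. Its derivative is continuous and positive there, and $\phi'(s)^2(1-s^2)\le\theta^{-2}$.

The new widths are at most $(1+o(1))\phi'(\eta_t)\gamma_i^t$. By (2.1), the new staircase is $(0,(1+o(1))\lambda/\theta^2)$-admissible. Now let $\theta\to\pi/2$.

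(b) Fix a small $\epsilon>0$. Put $j=\lfloor\epsilon k\rfloor$ and

$$\lambda=\frac{\pi^2c}{4(1-\epsilon)^2k^2}=L^2\tan^2\delta.$$

Start with all levels equal to one. In the first $j$ periods use (5.1): keep the center $\cos2t\delta$ throughout period $t$, and lower each block at its first call in that period. These rounds satisfy (2.1) with $\sigma=1$.

As $k\to\infty$, the angle $2j\delta$ tends to $\epsilon\pi\sqrt c/((1-\epsilon)L)$, which lies in $(0,\pi/2)$ for small $\epsilon$. So the common level reached is $\sin\theta_k$, where $\theta_k\to\theta\in(0,\pi/2)$.

Next take an optimal staircase for $\Lambda_0(\mathcal P^{k-j-1})$, with centers in $[0,1]$. Spread its round $0$ over one more period, keeping the center equal to one. Apply $s\mapsto\sin\theta_ks$, and use the result in the last $k-j$ periods.

The new centers are $\tilde\eta_t=\sin\theta_k\eta_t$. The new widths are at most $(1+o(1))\theta\cos(\theta_k\eta_t)\gamma_i^t$, because the cosine is bounded away from zero. Therefore

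$$\sum_iL_i^2(\tilde\gamma_i^t)^2\le(1+o(1))\frac{4\theta^2}{\pi^2}\,\lambda\,(1-\tilde\eta_t^2).$$

Since $\theta<\pi/2$, condition (2.1) holds for large $k$. Now let $\epsilon\to0$. ∎

For lower bounds on $\Lambda_0$ we *refine* a staircase. That is, we replace each round, including round $0$, by single calls with the same center. The refined staircase starts with all levels equal to one and has one extra call of each block. It still satisfies $\sum_iL_i^2\gamma_i^2\le\lambda$ at every call.

## 7 The Cyclic Schedule

Let $\mathcal C=(\{1\},\{2\},\dots,\{m\})$. For $m=2$, the ACQA follows $\mathcal C^k$.

**Theorem 7.1** *Let $L_1=\dots=L_m=1$ and $k\ge2$. Then*

$$\Lambda_0(\mathcal C^k)\le\frac{m^2+2}{12m(k-1)^2},$$

*while every schedule $\mathcal I$ with at most $mk$ calls satisfies*

$$\Lambda_0(\mathcal I)\ge\frac{m^2+2}{12m(k+1)^2}.$$

*Consequently, for $\sigma=0$ and for $\sigma=1$, the schedule $\mathcal C^k$ is asymptotically optimal among schedules with at most $mk$ calls, and*

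$$\lim_{k\to\infty}\frac{\Lambda_\sigma(\mathcal S^k)}{\Lambda_\sigma(\mathcal C^k)}=\frac{3m^2}{m^2+2}.$$

**Proof:** Put

$$K=\frac{m^2}4+\sum_{j=1}^{m-1}\Big(\frac m2-j\Big)^2=\frac{m^2}4+\frac12\binom m3=\frac{m(m^2+2)}{12}.$$

For the upper bound, let $s=1/(k-1)$ and $\eta_t=1+s/2-ts/m$ for $t\ge1$. Let the block called in round $t$ move from $\eta_t+s/2$ to $\eta_t-s/2$. This is consistent, since $\eta_{t+m}=\eta_t-s$.

During round $t$ the other blocks sit at $\eta_t+(j/m-1/2)s$, for $j=1,\dots,m-1$. So $\sum_i(\gamma_i^t)^2=Ks^2/m^2$. All levels start at or above one, and end at or below zero. Clipping gives the required staircase.

For the lower bound, refine a $(0,\lambda)$-admissible staircase for $\mathcal I$. It has at most $m(k+1)$ calls. Consider one of them, with center $\eta$, in which block $i$ falls by $d$. Then $\gamma_i\ge d/2$.

Let $\xi_{(1)}\ge\dots\ge\xi_{(m-1)}$ be the levels of the other blocks. Let $D$ be the sum of the distances between these levels, over all unordered pairs. Then

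$$\frac D2=\sum_{j=1}^{m-1}\Big(\frac m2-j\Big)(\xi_{(j)}-\eta).$$

By Cauchy–Schwarz,

$$\frac m4\,d+\frac D2\le\sqrt{K\lambda}.\tag{7.1}$$

The numbers $d$, summed over all calls, give $m$. We claim that the numbers $D$ sum to at least $\binom m3$.

Fix three blocks and a height $h\in(0,1)$. Each of the three passes from above $h$ to at most $h$ in exactly one call. When the second of them does so, $h$ lies between the levels of the other two. Integrating over $h$, we find that the distance between the two resting blocks, summed over the calls of these three blocks, is at least one. Each term of each $D$ belongs to exactly one triple, so the claim follows.

Summing (7.1) over the calls now gives

$$K=\frac{m^2}4+\frac12\binom m3\le m(k+1)\sqrt{K\lambda},$$

which is the lower bound. The last assertions follow from Proposition 5.1 and Lemma 6.1. ∎

## 8 Two Matrices Used Unequally

We return to $m=2$, with $\|A\|\le L_1$ and $\|B\|\le L_2$. If $B$ is cheaper to apply than $A$, or has much larger norm, it is natural to call it more often.

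Let $r\ge1$ be an integer, and let $\mathcal P_r$ be one call of block 1 followed by $r$ calls of block 2. Define

$$\omega=\arctan\frac{L_1}{L_2},\qquad M_r=\max\Big\{L_1,\ \frac{L_2\sin\omega}{\sin\min(r\omega,\pi/2)}\Big\}.$$

**Theorem 8.1** *We have $\Lambda_0(\mathcal P_r^k)\le M_r^2/(2k-1)^2$. Every schedule $\mathcal I$ with at most $k$ calls of block 1 and at most $rk$ calls of block 2 satisfies $\Lambda_0(\mathcal I)\ge M_r^2/(2k+4)^2$. Consequently, as $k\to\infty$, the least worst-case error over all such schedules is asymptotic to*

$$\frac{M_r^2R^2}{4k^2}\ \text{ for the SEP},\qquad\frac{\pi^2M_r^2R^2}{16k^2}\ \text{ for the ASEP}.$$

**Proof:** Given $\lambda$, define $\rho$ by $\rho\cos\omega=\sqrt\lambda/L_1$ and $\rho\sin\omega=\sqrt\lambda/L_2$. Let $\Delta=\xi_1-\xi_2$ be the difference of the two levels.

Consider a call of block 2, with center $\eta$. Condition (2.1) with $\sigma=0$ holds if and only if there is $\chi\in[-\pi/2,\pi/2]$ such that $\xi_1-\eta=\rho\cos\omega\sin\chi$ and

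$$\sin(\chi-\omega)\le\Delta/\rho\le\sin(\chi+\omega)\tag{8.1}$$

both before and after the call.

For the lower bound, refine a $(0,\lambda)$-admissible staircase for $\mathcal I$. Block 1 falls by at most $2\sqrt\lambda/L_1$ in each of at most $k+1$ calls. So $\sqrt\lambda\ge L_1/(2k+2)$.

By (8.1), a call of block 2 changes $\arcsin(\Delta/\rho)$ by at most $2\omega$. A run of $n$ consecutive calls of block 2 therefore lowers $\xi_2$ by at most $2\rho\sin\min(n\omega,\pi/2)$. This bound is concave and nondecreasing in $n$. There are at most $k+2$ runs, containing at most $r(k+2)$ calls in all. Hence

$$1\le2\rho(k+2)\sin\min(r\omega,\pi/2).$$

The two estimates together give $\sqrt\lambda\ge M_r/(2k+4)$.

For the upper bound, let $\psi=\min(r\omega,\pi/2-\omega)$, so that $M_r=L_2\sin\omega/\sin\psi$. Take $\lambda=M_r^2/(2k-1)^2$ and $s=2\rho\sin\psi=2/(2k-1)$. Start from $\xi_1=1+s/2$ and $\xi_2=1$.

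In each period, first lower $\xi_1$ by $s$, with center $\xi_2$. This is admissible because $s/2\le\rho\cos\omega$. Now $\Delta=-\rho\sin\psi$.

Then lower $\xi_2$ in $r$ steps, so that $\arcsin(\Delta/\rho)$ rises from $-\psi$ to $\psi$ in equal increments. In each step let $\chi$ be the midpoint of the two angles. Since $\psi/r\le\omega$ and $|\chi|+\omega\le\pi/2$, condition (8.1) holds.

Each period lowers both levels by $s$, so after $k$ periods neither is positive. Clipping gives the required staircase. The last assertion follows from Lemma 6.1 and Theorems 3.1 and 4.1. ∎

For $r=1$ we have $M_1=\max(L_1,L_2)$. Alternation thus replaces the factor $L_1^2+L_2^2$ of the simultaneous schedule by $\max(L_1^2,L_2^2)$.

The norm of $B$ disappears from the asymptotic error exactly when $(r+1)\omega\ge\pi/2$. When $L_2/L_1$ is large, this takes about $\frac\pi2L_2/L_1$ calls of $B$ for each call of $A$. For two unrelated problems, Proposition 5.1 shows that about $L_2/L_1$ calls would be enough.

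## 9 Related Algorithms

The projection in (3.2) is a half-step of the SSEA or the ACQA, with $u_i$ in place of the contribution of the other block. The reflections are those of the Peaceman–Rachford method [11], and averaging the projected points is familiar from primal-dual methods [4]. The seminorm $\|\cdot\|_i$ is the device by which O'Connor and Vandenberghe [15] relate these two families. Step 3 of the proof of Theorem 4.1 is the resisting-oracle argument of Nemirovsky [13].

The closest exact results treat all the variables as one block. Nemirovsky [13] obtained the bound $\|G\|R/(2k+1)$ on the residual of consistent linear equations, which corresponds to the first formula of Proposition 5.1. Drori [5] found the exact complexity of smooth convex minimization. Jang, Das Gupta and Ryu [8] did so for composite problems, improving on FISTA [1]. Our hard instance is in the spirit of theirs.

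Their method, OptISTA, guarantees for the two-block ASEP an error asymptotic to $2\|G\|^2R^2/k^2$. With the same number of products and projections, up to initialization, Theorem 8.1 gives $\frac{\pi^2}{16}\max(\|A\|^2,\|B\|^2)R^2/k^2$. This is smaller by a factor between $32/\pi^2$ and $64/\pi^2$. There is no conflict with the optimality of OptISTA, which refers to all smooth convex functions.

For two-block linear problems without constraints, a twofold gain in the linear rate from sequential updating goes back to Golub and Varga [7]; see also Peng and Yin [16]. Lin, Song and Diakonikolas [10] give an accelerated cyclic method for composite problems. Kovalev, Gasnikov and Malinovsky [9] use two blocks at different frequencies, with complexity optimal up to constant factors, for strongly convex problems.

Woodworth and Srebro [18] prove lower bounds, up to constant factors, for deterministic methods on finite sums, and they allow the order to depend on the data. Random orders are analyzed in expectation in [6, 14], and lie outside our model. We know of no earlier determination of the exact error of a general block schedule, or of the constants in Theorems 7.1 and 8.1.

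## 10 Conclusions

For deterministic algorithms with a schedule fixed in advance, the dimension-free worst-case errors for the SEP and the ASEP are $\Lambda_0R^2$ and $\Lambda_1R^2$. The SCQA attains both, so a sequential order is no obstacle to treating inconsistent problems. With equal norm bounds, the cyclic order is asymptotically the best fixed order, and its gain over the simultaneous order is $3m^2/(m^2+2)$.

The SCQA needs the whole schedule before it starts, and our results concern the objective value at its output, not the convergence of an infinite sequence of iterates. The hard instance in Theorem 4.1 also depends on the whole schedule. We do not know whether, for $m\ge3$, a deterministic algorithm that chooses the next block from the data can improve the constant of Theorem 7.1.
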